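# Expectation-maximization below the detection limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals that occur at unknown, non-overlapping locations in a noisy measurement can be estimated even when no occurrence can be located. Expectation-maximization (EM) is regarded as intractable for this problem, because its E-step sums over all placements. We ask at which noise levels this is true, when the prior places the occurrences by random sequential adsorption on a torus.

For $L\times L$ images, the answer changes at the detection limit $\sigma^2=L^2/(4\log L)$, and the noisy side is the easy one. Assume that the true signals and their current estimates are fixed, incoherent and bounded by one, and that the input has size polynomial in $L$. If $\sigma^2$ exceeds the limit by a fixed factor, then for every placement, with high probability over the noise, the posterior can be sampled exactly in expected polynomial time. If $\sigma^2$ is smaller than the limit by a fixed factor, then approximating the E-step for worst-case placements is NP-hard under randomized reductions.

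For bounded signals of fixed size, $N$ samples and $\sigma\ge C\sqrt{\log N}$, the sampler needs no incoherence and runs in nearly linear time in any dimension. In one dimension, the E-step is computable in polynomial time at every noise level.

## 1 Introduction

We study the estimation of signals $x_1,\ldots,x_K$ from one large, noisy measurement $y$ that contains many copies of them at unknown locations. Bendory [4] observed that the signals can be recovered from the autocorrelations of $y$ even when the noise hides every individual copy. The problem is now called multi-target detection [5]. It serves as a model for cryo-electron microscopy of molecules that are too small to be picked from a micrograph.

The standard tool for such latent-variable problems is EM. It was set aside in [4] because each iteration must weigh every possible arrangement of the copies. Later work follows the same reasoning and replaces the likelihood by a product over patches, which are treated as independent [13, 14]. However, a sum with exponentially many terms need not be hard to evaluate. We therefore ask: *at which noise levels is the E-step actually intractable?*

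For images, the boundary turns out to be the detection limit itself. Consider incoherent $L\times L$ signals with entries in $[-1,1]$, inputs of size polynomial in $L$, and arbitrary non-overlapping placements. Put
$$\alpha=\frac{L^2}{4\sigma^2\log L}.$$
For every fixed $\alpha<1$, with high probability over the noise, the posterior can be sampled exactly in expected polynomial time (Theorem 3.4). For every fixed $\alpha>1$, even a crude approximation of the E-step is NP-hard for worst-case placements, already for $37$ known signals (Theorem 3.5). In the regime of [4], where $L$ is fixed, $\sigma\to\infty$ and the data size is polynomial in $\sigma$, the sampler runs in nearly linear time for all bounded signals (Theorem 3.3).

The algorithm has two stages. We first rerun the placement process of [4], with the rate at each site multiplied by the likelihood ratio of a matched filter. Below the detection limit, these ratios average to almost one over boxes, outside rare regions, so the new process is close to the posterior locally. We then remove the remaining error exactly, by resampling a sparse random set of patches. Neither stage requires the copies to be sparse.

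Section 2 defines the problem and discusses earlier work. Section 3 states the results, and the longer proofs are in the appendices.

## 2 Model

The data live on the torus $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ sites and sup-distance $|\cdot|$. Signals are arrays on $\{0,\ldots,L-1\}^d$ with entries in $[-1,1]$. We write $D=L^d$ and assume that $n\ge3L$ is a multiple of $L$.

A set of sites is *separated* if its points are at distance at least $L$ from each other. A *placement* is a separated set $S$ with a label in $\{1,\ldots,K\}$ at each point. Let $s_k$ be the indicator of the points with label $k$. The measurement is
$$y=z+\varepsilon,\qquad z=\sum_{k=1}^Kx_k^**s_k,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{2.1}$$
where $x_k^*$ are the true signals. We write $y_i$ for the window of $y$ on $i+\{0,\ldots,L-1\}^d$, and similarly $z_i$ and $\varepsilon_i$.

The prior on placements is the generative model of [4], known as random sequential adsorption (RSA). Sites are drawn uniformly, and a draw is kept if the kept set remains separated. The halting rule is left open in [4]; we stop after a Poisson number of draws with mean $\theta N/D$. Equivalently, each site receives Poisson arrivals at rate $\nu=\theta/D$ during the time interval $[0,1]$. The constant $\theta$ may be arbitrarily large. Labels are independent, with probabilities $\pi_k$. The prior defines the E-step, but our results allow the true placement to be arbitrary.

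Given current estimates $x_1,\ldots,x_K$, define
$$\lambda_k[i]=\exp\Big(\frac{\langle y_i,x_k\rangle-\|x_k\|^2/2}{\sigma^2}\Big),\qquad \lambda[i]=\sum_k\pi_k\lambda_k[i].\tag{2.2}$$
The FFT computes these in $O(KN\log N)$ operations. Since copies do not overlap, the posterior of $S$ is its prior reweighted by $\prod_{i\in S}\lambda[i]$. Given $S$, the labels are independent, with probabilities $\pi_k\lambda_k[i]/\lambda[i]$.

The E-step computes the weights
$$\omega_k[i]=\mathbb P(s_k[i]=1\mid y).$$
The M-step replaces $x_k$ by $\sum_i\omega_k[i]y_i/\sum_i\omega_k[i]$, clipped to $[-1,1]$. As in Monte Carlo EM [20], $O(h^{-2}\log(KN))$ exact posterior samples give all the weights to accuracy $h$ with high probability. Our running times count arithmetic operations on real numbers, including exponentials, logarithms and uniform random draws.

We measure the signal-to-noise ratio (SNR) by
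$$\rho=\frac D{\sigma^2},\qquad \alpha=\frac{\rho}{2\log D}.$$
A family of signals is *$A$-incoherent* if any two members $x,x'$, possibly equal and extended by zero, satisfy
$$\Big|\sum_jx[j]\,x'[j+u]\Big|\le D\,L^{-1/A}\quad\text{for all but at most $A$ shifts }u.\tag{2.3}$$
Polynomially many independent random sign arrays are $3$-incoherent with high probability.

The value $\alpha=1$ is the detection limit; see [18] for the corresponding threshold in multireference alignment. To see why, take a $\pm1$ signal whose only exceptional shift in (2.3) is zero. Suppose an oracle reveals that a single copy starts at a uniform site $i_0$ of a given cube of side $L$. The posterior probability of $i_0$ is $\lambda[i_0]/\sum_i\lambda[i]$, and $\lambda[i_0]=D^{\alpha+o(1)}$ in probability. Every other term has mean $1+o(1)$, so the ratio tends to one if $\alpha>1$. If $\alpha<1$, it tends to zero by Lemma B.1.

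Several related computational facts are known. In one dimension, geometric gaps give a hidden Markov model [1], and the most likely placement can be found by dynamic programming [19]. In two dimensions, the most likely placement has been sought through combinatorial auctions [3]. Packing squares is NP-hard [9], and so is approximating planar hard-core partition functions at large activity [10]. In those reductions the weights are chosen freely, whereas ours must arise from (2.1), at a noise level arbitrarily close to the detection limit. To our knowledge, neither an efficient exact posterior sampler for two-dimensional multi-target detection nor a noise threshold for the complexity of its E-step was known.

Our proofs borrow several ideas. The density (3.1) below is the lattice form of the one used by Huber and Wolpert [12], and controlling RSA by chains of arrivals is standard [17]. Ott [16] obtains a polymer expansion by coarse-graining a graphical construction. Exact polymer samplers appear in [6, 8], and our recursion is in the spirit of [2, 21]. Lemma B.1 uses the truncation familiar from the random energy model [7]. The reduction adapts grid tiling with inequalities [15].

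## 3 Likelihood analysis

We begin with a formula for the prior. Let $t_i$ be the acceptance time of $i\in S$. Site $j$ remains available until time
$$\tau_j=\min\big(\{1\}\cup\{t_i:i\in S,\ |i-j|<L\}\big).$$
Suppose that site $j$ receives arrivals at rate $\nu\mu[j]$. The accepted points form a Markov jump process, so for separated $S$ the pair $(S,t)$ has density
$$\prod_{i\in S}\nu\mu[i]\cdot\exp\Big(-\nu\sum_j\mu[j]\tau_j\Big).\tag{3.1}$$
The prior corresponds to $\mu=1$. This formula already settles the one-dimensional case.

**Proposition 3.1.** *If $d=1$, then for every $y$ and $\sigma>0$, all the weights $\omega_k[i]$ can be computed exactly in a number of operations polynomial in $N$ and $K$.*

*Proof.* Substitute $u_i=e^{-\nu t_i}\in[e^{-\nu},1]$ in (3.1), with $\mu=1$. This absorbs the factors of the sites in $S$. Consider consecutive points at distance $g\ge L$, with variables $u,v$. The sites strictly between them contribute
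$$\kappa_g(u,v)=(uv)^{L-1-b}\max(u,v)^b\,e^{-\nu(g-2L+1)_+},\qquad b=(2L-1-g)_+.$$
Set $\kappa_g=0$ for $g<L$. Fix a site $i$ and define, for $1\le j\le N$,
$$F_j(u,v)=\kappa_j(u,v)+\sum_{l=1}^{j-1}\lambda[i+l]\int_{e^{-\nu}}^1F_l(u,w)\kappa_{j-l}(w,v)\,dw.$$
On each of the regions $u\le v$ and $u\ge v$, the function $F_j$ is a polynomial of degree less than $j$. Its coefficients can therefore be computed in polynomial time.

The total unnormalized posterior mass of the sets containing $i$ is $\lambda[i]\int F_N(u,u)\,du$. To normalize, repeat the computation with $\lambda[j]=0$ for $j<i$, sum over $i$, and add the mass $e^{-\nu N}$ of the empty set. Multiplying by $\pi_k\lambda_k[i]/\lambda[i]$ gives $\omega_k[i]$. □

In higher dimensions we compare the posterior with another RSA process. Partition the torus into *cells*, which are cubes of side $L$. Each cell contains at most one point of $S$. The *discrepancy* of a cell $c$ is
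$$\eta_c=\max_Q\frac1D\Big|\sum_{i\in Q}(\lambda[i]-1)\Big|,$$
where $Q\subset c$ ranges over the boxes anchored at the first corner of $c$. Cumulative sums give all the discrepancies in $O(N)$ operations.

Fix $\eta\in(0,1]$ and call $c$ *regular* if $\eta_c\le\eta$. Let $\mu=\lambda$ on regular cells and $\mu=1$ elsewhere. Every cell then has total arrival rate at most $2\theta$. By (3.1), the posterior of $(S,t)$ is this RSA process reweighted by $\prod_cG_c$, where
$$G_c=\begin{cases}\exp\big(\nu\sum_{j\in c}(\lambda[j]-1)\tau_j\big),&c\text{ regular},\\[2pt] \prod_{i\in S\cap c}\lambda[i],&\text{otherwise}.\end{cases}\tag{3.2}$$

The main observation is that a small discrepancy makes $G_c$ close to one, however large the individual ratios are. At any time, the available part of $c$ is the complement of at most $3^d$ boxes. By inclusion–exclusion, its indicator is a signed sum of at most $2^{d+3^d}$ indicators of anchored boxes. Since $\tau_j$ is the length of time for which $j$ is available, we get $|\log G_c|\le b_c$, where
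$$b_c=\begin{cases}2^{d+3^d}\theta\eta,&c\text{ regular},\\[2pt] \max_{i\in c}|\log\lambda[i]|,&\text{otherwise}.\end{cases}\tag{3.3}$$

Next, fix an integer $r\ge1$ and let $R=2^dr$. Group the cells into a grid of *blocks* whose sides are between $R$ and $2R$ cells; if $n<RL$, use a single block. Distances between cells, or between blocks, are measured in their respective grids.

A block is *bad* if it contains $r$ arrivals, accepted or not, with decreasing times and in cells $c_1,\ldots,c_r$ such that $\sum_j|c_{j+1}-c_j|\le R$. There are at most $(2R)^de^R\big(\sum_{u\in\mathbb Z^d}e^{-|u|}\big)^r$ such sequences of cells. Each carries at most $(2\theta)^r/r!$ decreasing tuples in expectation. Hence
$$\mathbb P(B\text{ is bad})\le p_r:=(2R)^d\frac{(C_d\theta)^r}{r!}.\tag{3.4}$$
Finally, put $b_B=\sum_{c\subset B}b_c$.

**Proposition 3.2.** *Fix $d$, an integer $J\ge1$ and an upper bound on $\theta$. There are $\delta_0,C>0$ with the following property. For $0<\delta\le\delta_0$, put $\delta_B=\max\{\delta,e^{2b_B}-1\}$, and call $B$ heavy if $\delta_B>\delta$. Suppose that*

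1. *$p_r\le\delta/2$;*
2. *$\delta_B\le\delta^{-J}$ for every block;*
3. *every ball of radius $\log(1/\delta)$ in the grid of blocks contains at most $J$ heavy blocks.*

*Then, given $\lambda$, an exact posterior sample of $S$ can be drawn in expected time at most $N(R/\delta)^C$.*

*Proof.* See Appendix A. □

We first apply this proposition to signals of fixed size.

**Theorem 3.3.** *For every $d$ and $\theta$ there is $C$ such that the following holds whenever $\sigma\ge CD\sqrt{\log N}$. Fix any true signals and any placement. With probability at least $1-1/N$ over the noise, simultaneously for all current estimates with entries in $[-1,1]$, the posterior can be sampled exactly in expected time $O(KN\log N)$. The implied constant depends only on $d$ and $\theta$.*

*Proof.* Take $J=1$ and $\delta=\delta_0$. Choose $r$ so that $p_r\le\delta/2$, and then $\eta$ so that a block of regular cells is never heavy. With probability at least $1-1/N$, we have $\|y\|_\infty\le1+2\sigma\sqrt{\log N}$. For $C\ge1$, this gives $|\log\lambda_k[i]|\le4/C$ for all $i,k$ and all current estimates. If $C$ is large, every cell is regular and Proposition 3.2 applies. □

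For fixed $L$, this covers every iteration of EM for data sizes up to $e^{c\sigma^2}$. That is far beyond the order $\sigma^6$ used by autocorrelation analysis [4].

For large incoherent signals, the same sampler works all the way up to the detection limit.

**Theorem 3.4.** *Fix $d$ and $A>1$. There are $L_0$ and $C$ such that the following holds for $L\ge L_0$. Suppose that*
$$\alpha\le1-1/A,\qquad \theta\le A,\qquad N,K\le L^A.$$
*Fix true signals and current estimates that together form an $A$-incoherent family, and fix any placement. With probability at least $1-1/N$ over the noise, the posterior can be sampled exactly in expected time at most $L^C$.*

*Proof.* See Appendix B. □

The constant one in the bound on $\alpha$ cannot be increased, unless $\mathrm{NP}\subset\mathrm{BPP}$.

**Theorem 3.5.** *Let $d=2$ and fix rational numbers $\alpha>1$ and $\theta>0$. Consider instances with $N\le L^3$, $K=37$, uniform $\pi$, and $3$-incoherent $\pm1$ signals, where the current estimates equal the true signals. Suppose that a randomized polynomial-time algorithm computes all the weights $\omega_k[i]$ to within $1/4$, for every such instance and every placement, with probability at least $2/3$ over the noise and its own randomness. Then graph 3-colorability has a randomized polynomial-time algorithm.*

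*Proof.* See Appendix C. □

For a Turing machine that reads polynomially many digits of $y$, the conclusion is $\mathrm{NP}\subset\mathrm{BPP}$. For any $A\ge\max\{3,\theta\}$, the hard instances satisfy all the hypotheses of Theorem 3.4 except the bound on $\alpha$. They therefore become easy once enough noise is added to cross the detection limit.

## 4 Conclusion

The number of placements is not in itself an obstacle to EM. For bounded incoherent images, polynomial input size and worst-case placements, the E-step is tractable below the detection limit and NP-hard above it. At low SNR, the approximation by independent patches can thus be replaced by exact sampling.

Several questions remain open. We have bounded the cost of one iteration, with constants that are not optimized, and we make no claim about the number of iterations. Theorem 3.4, unlike Theorem 3.3, requires estimates chosen independently of the noise. Theorem 3.5 uses a designed placement and the periodic boundary. We do not know whether the E-step is ever hard when the placement is itself drawn from the prior.

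## A Proof of Proposition 3.2

Let $\xi_B$ be the set of arrivals in block $B$, with rates $\nu\mu$. The $\xi_B$ are independent; denote their joint law by $P$. Put
$$f_B=e^{b_B}\prod_{c\subset B}G_c-1\in[0,\delta_B].$$
By (3.2), it suffices to sample $\xi$ from the measure proportional to $\prod_B(1+f_B)\,P(d\xi)$, and then run RSA on $\xi$. Throughout, $\delta_0$ is taken small enough in terms of $d$ and $J$.

**Locality.** For a set $O$ of blocks, let $\overline O$ consist of the blocks at distance at most one from $O$. Let $\mathcal C(B)$ consist of $B$ and all blocks reachable from it by unit steps onto bad blocks. No block in $\overline{\mathcal C(B)}\setminus\mathcal C(B)$ is bad. We claim that $f_B$ is determined by the arrivals in $\overline{\mathcal C(B)}$.

A *chain* is a sequence of arrivals with decreasing times, in which consecutive cells are at distance at most one. Whether an arrival is accepted depends only on the arrivals reachable from it by chains. Also, $f_B$ depends only on the accepted arrivals within one cell of $B$.

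Suppose that a chain starting within one cell of $B$ leaves $\overline{\mathcal C(B)}$. Its first arrival outside is at least $R+1$ cells away from $\mathcal C(B)$. The $R$ preceding arrivals therefore exist and lie in $\overline{\mathcal C(B)}\setminus\mathcal C(B)$. They fit in a cube of side $R$ cells, which meets at most $2^d$ blocks. One of these blocks contains $r$ of the arrivals and is bad. This contradiction proves the claim.

**Polymers.** A set of blocks is *linked* if it is connected by steps of length at most two. A *polymer* is a triple $\gamma=(O,T,\xi_{\overline O})$, where $O$ is nonempty and linked, $T\subset O$, and $O=\bigcup_{B\in T}\mathcal C(B)$. The last condition can be checked from $\xi_{\overline O}$, and it forces every block of $O\setminus T$ to be bad. The *support* of $\gamma$ is $\overline O$, and its weight is
$$w(d\gamma)=\prod_{B\in T}f_B\cdot P(d\xi_{\overline O}).$$

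Expand $\prod_B(1+f_B)=\sum_T\prod_{B\in T}f_B$. Given $(T,\xi)$, split $\bigcup_{B\in T}\mathcal C(B)$ into linked components. This is a bijection between the pairs $(T,\xi)$ and the families of polymers with disjoint supports, together with arbitrary values of $\xi$ outside the supports. By locality, the weight factorizes. We may therefore sample a family with weight $\prod w(d\gamma)$, and then fill the remaining blocks independently from $P$.

**Size of the weights.** Let $\ell=\log(1/\delta)$. A sequence of blocks whose steps have total length $t$ can be covered greedily by $1+2t/\ell$ balls of radius $\ell/2$. Hence
$$\text{at most }J(1+2t/\ell)\text{ heavy blocks lie within distance }\ell/2\text{ of the sequence.}\tag{A.1}$$
A linked set $O$ has a tour of length at most $4|O|$. With $J_1=J(J+1)$, it follows that
$$\prod_{B\in O}\delta_B\le\delta^{|O|-J_1(1+8|O|/\ell)}\le\delta^{3|O|/4-J_1}.$$
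Call a block $v$ *hot* if it is within distance $8J_1$ of a heavy block. Set $H_v=\delta^{-J_1}$ if $v$ is hot, and $H_v=1$ otherwise. If $v\in\overline O$ is not hot, then either $O$ has no heavy block or $|O|\ge4J_1$. In all cases,
$$\prod_{B\in O}\delta_B\le H_v\,\delta^{|O|/2}\qquad(v\in\overline O).\tag{A.2}$$

**Proposing a polymer.** Given $v$, choose a uniform block within distance one of $v$. Grow a linked cluster $O$ from it, including each newly examined block with probability $5^{-d}/2$. Then choose $T\subset O$ uniformly. The growth is subcritical, so $|O|$ has an exponential tail. The probability $q_v(O,T)$ of the outcome is explicit. It is at least $C_1^{-|O|}$ for every linked $O$ with $v\in\overline O$, where $C_1=C_1(d)$. In particular, there are at most $C_1^k$ such pairs with $|O|=k$.

Now perform the following steps, any of which may end in failure.

1. Continue with probability $\prod_{B\in O}\delta_B/(H_vq_v(O,T))$. By (A.2), this is at most one.
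2. For $B\in O\setminus T$, draw $\xi_B$ from the subprobability measure $P(d\xi_B;B\text{ bad})/\delta_B$. Draw the other blocks of $\overline O$ from $P$.
3. If the result is a polymer, output it with probability $\prod_{B\in T}f_B/\delta_B$.

The output has law $w/H_v$, restricted to the polymers whose support contains $v$.

Step 2 uses the following theorem of Huber [11]. If $a>1$ and $ap\le1/2$, then a coin of bias $ap$ can be simulated from at most $19a$ expected flips of a coin of unknown bias $p$. Apply it with $p=\mathbb P(B\text{ is bad})$ and $a=1/\delta$, and keep a success with probability $\delta/\delta_B$. On success, draw $\xi_B$ repeatedly until it is bad. This takes $O(1/\delta)$ draws in expectation.

Testing whether a block is bad is a shortest-path computation on its arrivals. Evaluating the $f_B$ requires one run of RSA on $\overline O$. Since the numbers of arrivals are Poisson, one proposal costs at most $D(R/\delta)^{O(1)}$ in expectation.

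**The sampler.** For a set $\Lambda$ of blocks, let $Z(\Lambda)$ be the total weight of the families with disjoint supports inside $\Lambda$. For $v\in\Lambda$, the procedure $\mathrm{Cover}(\Lambda,v)$ repeats the following round until it returns.

- With probability $1/(1+H_v)$, return $\emptyset$.
- Otherwise, propose a polymer $\gamma$ at $v$. Start a new round if the proposal fails or its support is not contained in $\Lambda$.
- Write the support as $\{v,u_1,\ldots,u_k\}$. For each $j$, call $\mathrm{Cover}(\Lambda\setminus\{v,u_1,\ldots,u_{j-1}\},u_j)$. If all these calls return $\emptyset$, return $\gamma$.

We claim that the procedure returns $\emptyset$ with probability $Z(\Lambda\setminus\{v\})/Z(\Lambda)$, and $\gamma$ with probability $w(d\gamma)Z(\Lambda\setminus\overline O)/Z(\Lambda)$. By induction on $|\Lambda|$ and telescoping, all the inner calls return $\emptyset$ with probability $Z(\Lambda\setminus\overline O)/Z(\Lambda\setminus\{v\})$. In each round, the two outputs therefore have probabilities in the ratio
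$$Z(\Lambda\setminus\{v\})\ :\ w(d\gamma)\,Z(\Lambda\setminus\overline O).$$
These masses add up to $Z(\Lambda)$, which proves the claim.

Thus $\mathrm{Cover}$ samples the polymer covering $v$, if there is one. Start with all the blocks, call $\mathrm{Cover}$, delete $v$ or the returned support from $\Lambda$, and repeat. This samples the whole family exactly.

**Running time.** A call at $v$ has at most $1+H_v$ rounds in expectation. Hence the expected number of its direct calls at $u$ is at most the total weight $m(v,u)$ of the polymers whose support contains both blocks. Such polymers have $|O|\ge|u-v|/2$. Those with a given pair $(O,T)$ have total weight at most $\prod_{B\in O}\delta_B$. By (A.2),
$$m(v,u)\le H_v\sum_{k\ge|u-v|/2}(C_1\sqrt\delta)^k\le H_v\,\delta^{|u-v|/8}\qquad(u\ne v).$$

Each call removes its own block from the domain of its descendants. Nested calls therefore visit *distinct* blocks $v_0,v_1,\ldots$. If this sequence has total length $t$, then by (A.1) it contains at most $J_2(1+2t/\ell)$ hot blocks, where $J_2=J(16J_1+1)^d$. Consequently,
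$$\prod_jm(v_j,v_{j+1})\le\delta^{-J_1J_2(1+2t/\ell)}\delta^{t/8}\le\delta^{-J_1J_2}\delta^{t/9}.$$
We have $\sum_{u\in\mathbb Z^d\setminus\{0\}}\delta^{|u|/9}\le1/2$. Summing over all sequences shows that one top-level call generates at most $2\delta^{-J_1J_2}$ calls in expectation.

There are at most $N/D$ top-level calls, and each call makes at most $\delta^{-J_1}$ proposals in expectation. Filling the remaining blocks and running RSA, which only requires ordering the arrivals of neighboring cells, fits within the same bound. The total expected cost is at most $N(R/\delta)^C$. □

## B Proof of Theorem 3.4

In this appendix, constants depend only on $d$ and $A$, and $L$ is large. We call a quantity *negligible* if it is at most $D^{-a}$ for some constant $a>0$.

**Lemma B.1.** *Under the assumptions of Theorem 3.4, there is $b>0$ such that every cell satisfies $\mathbb P(\eta_c>D^{-b})\le D^{-b}$.*

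*Proof.* Let $t=(\log D)/(2A)$ and $M=e^{\rho/2+t}\le D^{1-1/(2A)}$. Write $\rho_k=\|x_k\|^2/\sigma^2\le\rho$ and
$$\lambda_k[i]=e^{\langle z_i,x_k\rangle/\sigma^2}\tilde\lambda_k[i],\qquad \tilde\lambda_k[i]=e^{g_i-\rho_k/2},\qquad g_i=\langle\varepsilon_i,x_k\rangle/\sigma^2.$$

We first remove the contribution of the clean image. Let $\mathcal E$ be the event that $\langle\varepsilon_i,z_i\rangle/\sigma^2\le t$ for all $i\in c$. Each of these inner products is a signed sum of $2^d$ anchored partial sums of the independent Gaussians $\varepsilon[j]z[j]/\sigma^2$, over a cube of side $2L$. The total variance in that cube is at most $2^d\rho$. Lévy's maximal inequality for symmetric vectors, applied one coordinate at a time, gives
$$\mathbb P(\mathcal E^c)\le2^{d+1}\exp\big(-t^2/(2\cdot8^d\rho)\big).$$
This is negligible, because $\rho\le2\log D$.

On $\mathcal E$, the density of $y_i$ relative to pure noise is
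$$\exp\big((\langle\varepsilon_i,z_i\rangle+\|z_i\|^2/2)/\sigma^2\big)\le M.$$
Under pure noise, $\lambda_k[i]$ has mean one. Hence $\mathbb E[1_{\mathcal E}\lambda_k[i]]\le M$ for every $i\in c$.

At most $3^d$ occurrences overlap the windows that start in $c$. By incoherence, for each $k$ we have $|\langle z_i,x_k\rangle|/\sigma^2\le3^d\rho L^{-1/A}$ at all but $3^dA$ sites of $c$. Therefore
$$\frac1D\sum_{i\in c}\mathbb E\big[1_{\mathcal E}|\lambda_k[i]-\tilde\lambda_k[i]|\big]=O\big(\rho L^{-1/A}+M/D\big),\tag{B.1}$$
which is negligible.

Next we treat pure noise. Let $\phi(g)=\min\{e^{g-\rho_k/2},M\}$. Exponential tilting gives
$$0\le\mathbb E\big[\tilde\lambda_k[i]-\phi(g_i)\big]\le\mathbb P\big(\mathcal N(\rho_k/2,\rho_k)>\rho/2+t\big)\le e^{-t^2/(2\rho)},\tag{B.2}$$
which is also negligible. Moreover, $\mathbb E\phi(g_i)^2\le M$.

If $g_i$ and $g_j$ have covariance $\kappa$, Gaussian interpolation gives
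$$\operatorname{Cov}(\phi(g_i),\phi(g_j))=\int_0^\kappa\mathbb E_s[\phi'(g_i)\phi'(g_j)]\,ds,$$
where under $\mathbb E_s$ the covariance is $s$. Since $0\le\phi'(g)\le e^{g-\rho_k/2}$, the absolute value of this expression is at most $|e^\kappa-1|$. For each $i$, incoherence gives $|\kappa|\le\rho L^{-1/A}$ for all but $A$ sites $j$. Thus, for every box $Q\subset c$,
$$\operatorname{Var}\Big(\frac1D\sum_{i\in Q}\phi(g_i)\Big)=O\big(\rho L^{-1/A}+M/D\big).\tag{B.3}$$

Combine (B.1)–(B.3) and average over $k$ with weights $\pi_k$. For some $a\in(0,1)$, we obtain $\mathbb P(\mathcal E^c)\le D^{-a}$ and
$$\mathbb E\Big[1_{\mathcal E}\Big|\frac1D\sum_{i\in Q}(\lambda[i]-1)\Big|\Big]\le D^{-a}\quad\text{for every box }Q\subset c.$$

Finally, let $h=D^{-a/(d+2)}$. Consider the $O(h^{-d})$ anchored boxes whose sides are multiples of $\lceil hL\rceil$ or equal to $L$. By Markov's inequality, their normalized sums are all at most $h$ in absolute value, except with probability $O(h)$. Any anchored box lies between two of them whose volumes differ by $O(hD)$. Since $\lambda\ge0$, it follows that $\eta_c=O(h)$. Take $b=a/(2d+4)$. □

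We now verify the hypotheses of Proposition 3.2 with
$$\eta=D^{-b},\qquad \delta=D^{-b/2},\qquad r=\lceil\log L\rceil.$$
By (3.4), $p_r$ decays faster than any power of $L$, so the first hypothesis holds. By (3.3), a block of regular cells is not heavy.

A ball of radius $\log(1/\delta)$ in the grid of blocks contains $O(\log^{2d}L)$ cells. Among any $3^dj$ cells, there are $j$ at pairwise distance at least two. Their discrepancies depend on disjoint parts of the noise. By Lemma B.1, the probability that some ball contains $3^dj$ irregular cells is at most
$$N\big(O(\log^{2d}L)\,D^{-b}\big)^j.$$
Since $N\le L^A$, this is at most $1/(2N)$ for a suitable constant $j$.

Each $\log\lambda_k[i]$ is Gaussian, with variance at most $\rho$ and mean at most $3\rho/2$ in absolute value. Since $K,N\le L^A$, all of them are $O(\log L)$ with probability at least $1-1/(2N)$.

On these two events, every block has $b_B=O(\log L)$, and every ball contains fewer than $3^dj$ heavy blocks. The second and third hypotheses therefore hold for a constant $J$. The expected running time is $O(KN\log N)+N(R/\delta)^{O(1)}=L^{O(1)}$. □

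## C Proof of Theorem 3.5

Let $\Gamma$ be a graph with $q$ vertices and $\chi$ proper 3-colorings. We may assume that $q$ is large. Take $L=q^\beta$, where $\beta$ is a large integer depending only on $\alpha$. All $o(1)$ terms refer to $q\to\infty$. We construct an instance in which one of the weights equals $1/(1+\chi)+o(1)$.

**The slots.** Let $g=q^2$ and $n=3gL$, so that $N\le L^3$. Label each element of $\mathbb Z/g\mathbb Z$ by a vertex of $\Gamma$, using every vertex $q$ times. For each pair $a,b\in\mathbb Z/g\mathbb Z$, introduce five sites, called *slots*: a center $L(3a,3b)$, and its east, west, north and south neighbors at distance $L$. There are $m=5g^2$ slots.

Each slot has a type, which specifies a set of allowed offsets in $I^2$, where $I=\{0,1,2,3\}$.

| Type | Allowed offsets $(u_1,u_2)$ | Number |
|---|---|---|
| east | $I\times\{0\}$ | 4 |
| west | $I\times\{3\}$ | 4 |
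| north | $\{3\}\times I$ | 4 |
| south | $\{0\}\times I$ | 4 |
| center, equal labels | $(0,0)$, or $u_1=u_2\ne0$ | 4 |
| center, adjacent labels | $(0,0)$, or $u_1,u_2\neq0$ and $u_1\ne u_2$ | 7 |
| other center | $(0,0)$, or $u_1,u_2\ne0$ | 10 |

An *assignment* either leaves a slot $p$ empty or places one point at $p+u$, with $u$ allowed. The slots with second coordinate $3bL$ form a *row*, which inherits the label of $b$. *Columns* are defined in the same way, and both are called *lines*.

The fixed coordinates in the table ensure that the four arms of a center never conflict. East and north are separated vertically, and so are west and south. East and south are separated horizontally, and so are west and north. Hence an assignment is separated exactly when $u_1$ is nondecreasing between neighboring occupied slots of each row, and $u_2$ is nondecreasing between neighboring occupied slots of each column.

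A line is a cycle, so a line with no empty slot carries a constant value in $I$. If every slot is occupied, the center constraints say that these values are either all zero or describe a proper 3-coloring of $\Gamma$. There are thus exactly $1+\chi$ full separated assignments.

The repetition of the vertices controls the partial assignments. We claim that
$$\#\{\text{separated assignments with }j\ge1\text{ empty slots}\}\le(1+\chi)(4^5m^7)^j.\tag{C.1}$$
There are at most $m^j$ choices of empty slots. They break at most $j$ rows and $j$ columns, into at most $2j$ runs in total. A monotone run has at most $(3g+1)^3\le m^3$ possible sequences of values. It remains to count the values on the unbroken lines.

- If $j<q$, every vertex labels an unbroken row and an unbroken column. The constraints at their crossings force all unbroken lines to agree with one of the $1+\chi$ full assignments.
- If $j\ge q$, at most $2j/q$ vertices lack an unbroken row or an unbroken column, and these vertices label at most $4j$ lines. The unbroken lines of any other vertex share one value. This gives at most $4^{q+4j}\le4^{5j}$ choices.

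This proves (C.1).

**The signals.** For each type $\tau$, draw an independent array $\zeta_\tau$ of random signs on $\{0,\ldots,L+2\}^2$. For each allowed offset $u$, define the signal
$$x_{\tau,u}[j]=\zeta_\tau[j+u].$$
This gives $K=37$ signals.

A correlation in (2.3) is a sum of at most $L^2$ products $\zeta_\tau[j]\zeta_{\tau'}[j+v]$. Unless $\tau=\tau'$ and $v=0$, these products are independent signs, because the pairs of entries form a forest. By Hoeffding's inequality, with probability $1-o(1)$ all such sums are at most $L^{3/2}$ in absolute value. We fix signals with this property. They are $3$-incoherent.

A *candidate* is a pair consisting of the site $p+u$ and the signal $x_{\tau,u}$, where the slot $p$ has type $\tau$ and $u$ is allowed. Placements made of candidates are exactly the separated assignments. Let the true placement be the full assignment in which all lines carry zero. Draw $y$ from (2.1) with $\rho=4\alpha\log L$. The construction takes polynomial time and does not use a coloring.

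**The prior.** For any set $S$ of sites, separated or not, put
$$\Phi(S)=\int_{[0,1]^S}\exp\Big(-\nu\sum_j\tau_j\Big)\,dt.$$
By (3.1), the posterior weight of a placement is proportional to $\Phi(S)$ times the product, over its occurrences, of the *activities* $\nu\lambda_k[i]/K$.

Adding a point lowers at most $4L^2$ of the $\tau_j$, each by at most one. It therefore multiplies $\Phi$ by a factor in $[1,e^{4\theta}]$. Moving a point by at most three pixels changes only $O(L)$ of the $\tau_j$. It therefore multiplies $\Phi$ by $e^{O(1/L)}$.

**The activities.** Every candidate of a slot $p$ agrees with $z$ on the core $p+\{3,\ldots,L-1\}^2$. Its logarithmic likelihood ratio is $h_p+e_{p,u}$, where
$$h_p=\sigma^{-2}\Big(\sum_{j\in\text{core}}y[j]z[j]-L^2/2\Big)$$
and $e_{p,u}$ is the contribution of the remaining pixels, of which there are at most $6L$.

The Gaussian $e_{p,u}$ has mean and variance $O(\rho/L)$. The Gaussian $h_p$ has mean $2\alpha\log L-o(1)$ and variance at most $4\alpha\log L$. Thus $\mathbb P(\nu e^{h_p}/K<L^{\alpha-1})\le L^{-c}$ for some $c=c(\alpha)>0$. For large $\beta$, with probability $1-o(1)$,
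$$\nu e^{h_p}/K\ge L^{\alpha-1}\quad\text{and}\quad |e_{p,u}|\le L^{-1/3}\qquad\text{for all }p,u.\tag{C.2}$$

Let $F$ be the total activity of the pairs $(i,k)$ that are not candidates. Each of them has $|\langle z_i,x_k\rangle|\le9L^{3/2}=o(\sigma^2)$. Fix $t\in(1/\alpha,1)$. Subadditivity of the $t$-th power gives
$$\mathbb EF^t\le(1+o(1))\,KN\nu^te^{-t(1-t)\rho/2}=O\big(mL^{-2(1-t)(\alpha t-1)}\big).$$
For large $\beta$, it follows that $F=o(1)$ with probability $1-o(1)$.

**The posterior.** Assume that (C.2) holds and $F=o(1)$. Adding non-candidates to a given assignment, in all possible ways, contributes at most $\exp(e^{4\theta}F)-1=o(1)$ times its weight. We may therefore restrict attention to assignments.

Let $w_0$ be the weight of the true placement. Since $mL^{-1/3}=o(1)$, every full separated assignment has weight $(1+o(1))w_0$, uniformly. By (C.2) and the two properties of $\Phi$, an assignment with $j$ empty slots has weight at most $(1+o(1))w_0L^{-(\alpha-1)j}$. By (C.1), the total weight of the partial assignments is at most
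$$(1+o(1))(1+\chi)w_0\sum_{j\ge1}\big(4^5m^7L^{-(\alpha-1)}\big)^j=o\big((1+\chi)w_0\big),$$
again for large $\beta$.

The posterior is thus within $o(1)$, in total variation, of the uniform distribution on the $1+\chi$ full assignments. Only one of them uses the offset $(0,0)$ at the center located at the origin. The weight of this candidate in the E-step is
$$\omega_k[0]=\frac1{1+\chi}+o(1).$$
This is $1-o(1)$ if $\Gamma$ is not 3-colorable. Otherwise $\chi\ge3$, and it is at most $1/4+o(1)$. An approximation to within $1/4$ distinguishes the two cases. The resulting test succeeds with probability at least $2/3-o(1)$, which can be amplified by repetition. □
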